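\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\op}{o_{\mathbb P}(1)}
\newcommand{\ii}{\mathrm i}
\newcommand{\bY}{\bm Y}
\newcommand{\hY}{\hat{\bm Y}}
\newcommand{\tY}{\tilde{\bm Y}}
\newcommand{\hM}{\hat{\bm m}}
\newcommand{\ue}{\underline e}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ssq}{SS}

\title{\bf\Large A short proof of design-based normality and coverage\\ for adaptive experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

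\begin{abstract}
Li and Zhao (2026) showed that, with potential outcomes held fixed, the augmented inverse-propensity-weighted (AIPW) estimator from an adaptive experiment is unbiased and asymptotically normal, and that two Wald-type confidence sets are asymptotically valid. Their argument quotes a martingale central limit theorem and analyzes the covariance estimators entry by entry. We derive the same theorems from two elementary inequalities, both proved in full. The first gives normality through one telescoping sum, with no stopping time or truncation of the increments. The second handles both covariance estimators at once. The only limit theorem we quote is L\'evy's continuity theorem. The shorter proof also shows that the fourth-moment condition in the original coverage theorems can be deleted, for both unit-level and block designs.
\end{abstract}

\noindent{\it Keywords:} Adaptive randomization; Characteristic function; Conservative variance estimation; Finite population; Martingale

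\section{Introduction}

In an adaptive experiment, the chance that a unit receives a treatment depends on what happened to earlier units. Estimators of treatment effects are then sums of dependent terms, and their large-sample theory rests on martingales. Under superpopulation sampling, \citet{hadad} and \citet{bibaut} obtained normal limits for reweighted AIPW estimators, and \citet{saco} studied studentization by realized quadratic variation. With potential outcomes held fixed, \citet{bojinov} treated time series experiments and \citet{chen} treated adaptive Neyman allocation.

\citet{lz} developed the design-based theory for general adaptive designs and arbitrary history-dependent outcome estimators. Their main result has two parts: Theorem 4 gives the mean, covariance, and normal limit of the AIPW estimator, and Theorem 5 gives the coverage of two confidence sets. Their proof, the only one we know, uses nine lemmas and a further argument for the second covariance estimator. One of the lemmas is the martingale central limit theorem of \citet{brown}, quoted without proof. We replace all of this, including Brown's theorem, with two short lemmas.

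\paragraph*{Normality without stopping.}
The usual proofs of the martingale central limit theorem have two stages. One first treats martingales whose accumulated variance is under control on every path, and then reduces the general case to that one by modifying the martingale. The exponential compensator \citep[Theorem 35.12]{billingsley} and the product of \citet{mcleish} are used after stopping the martingale; see also Proposition 1 of arXiv:2612.43290 for an explicit bound based on that product. \citet{dvoretzky}, \citet{bolthausen}, and \citet{mourrat} stop the martingale and append auxiliary variables that supply the missing variance.

Lemma \ref{lem:cf} borrows the telescoping sum and the notion of missing variance from this work, but has only one stage. We leave the martingale unchanged and damp its complex exponential by the \emph{positive part} of the variance still to be accumulated. The resulting process has modulus at most one. Because we standardize by the exact variance, the expected overshoot of the accumulated variance equals its expected shortfall, and the shortfall is bounded. No uniform integrability argument is needed. The limit theorem that results is classical, and our contribution here is only the shortcut.

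\paragraph*{Coverage without fourth moments.}
Lemma \ref{lem:ss} compares the sum of squares of an adapted sequence with that of its conditional means. It is a centered version of the classical comparison of realized and predictable quadratic variation \citep[Chapter 2]{hall}, and follows from a Lipschitz bound for the map $y\mapsto yy^\top$. We apply it \emph{after} standardizing, when the condition already imposed for normality makes every summand uniformly small. This avoids all higher moments of the inverse propensity weights, and so removes Conditions 2, 4, and 6 of \citet{lz} from their coverage theorems.

\paragraph*{Notation.}
We write $1(\cdot)$ for an indicator, $x_+=\max(x,0)$, and $\ii=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\succeq$ is the positive semidefinite order. For vectors $y_1,\ldots,y_T$ with average $\bar y$, put
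\[
\ssq(y)=\sum_{t=1}^T(y_t-\bar y)(y_t-\bar y)^\top=\sum_{t=1}^T y_ty_t^\top-T\bar y\bar y^\top .
\]
Their sample covariance matrix is $\ssq(y)/(T-1)$. Sums and maxima over $t$ run from $1$ to $T$.

\section{Setting}\label{sec:setting}

The model and estimators are those of \citet{lz}, with the subscript ``aipw'' dropped.

\subsection{Adaptive randomization}

Units $t=1,\ldots,T$ arrive in order, and each receives a treatment $Z_t\in\mathcal Z=\{1,\ldots,K\}$. Unit $t$ has nonrandom covariates $X_t$ and nonrandom potential outcomes $\bY_t=(Y_t(1),\ldots,Y_t(K))^\top$, of which $Y_t=Y_t(Z_t)$ is observed. The history $H_t$ consists of $X_t$ and $(Z_s,Y_s,X_s)$ for $s<t$. We let $H_{T+1}$ stand for the complete data.

\begin{definition}\label{def:unit}
An \emph{adaptive randomization} draws each $Z_t$ with probabilities $e_t(z)=\pr(Z_t=z\mid H_t)$ that are known functions of $H_t$ with values in $(0,1)$.
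\end{definition}

Conditioning on $H_t$ amounts to conditioning on $Z_1,\ldots,Z_{t-1}$, and every random variable below takes finitely many values. Limits are taken as $T\to\infty$ with $K$ fixed. The population, the design, and the outcome estimators may all change with $T$.

\subsection{Treatment effects and their estimation}

Fix a $Q\times K$ matrix $C$ of rank $Q$. The estimand is $\tau_C=T^{-1}\sum_tC\bY_t$. Let $\hM_t=(\hat m_t(1),\ldots,\hat m_t(K))^\top$ be any prediction of $\bY_t$ computed from $H_t$. The AIPW estimator \citep{robins,hadad} is $\hat\tau_C=T^{-1}\sum_tC\hY_t$, where $\hY_t$ has coordinates
\begin{equation}\label{eq:aipw}
\hat Y_t(z)=\hat m_t(z)+\frac{1(Z_t=z)}{e_t(z)}\{Y_t-\hat m_t(z)\}.
\end{equation}
The choice $\hM_t=0$ gives the inverse-propensity-weighted estimator, so the results below also contain Theorems 1--3 of \citet{lz}.

\section{Design-based theory of the AIPW estimator}\label{sec:aipw}

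\subsection{Sampling properties}

Write $\bm A_t=\bY_t-\hM_t$, with coordinates $A_t(z)$, and set
\[
\check V=\frac1T\sum_t\left[\diag\left\{\frac{A_t(z)^2}{e_t(z)}\right\}_{z\in\mathcal Z}-\bm A_t\bm A_t^\top\right],
\qquad V=\E(\check V),\qquad \Sigma=CVC^\top .
\]
Let $\lambda$ be the smallest eigenvalue of $V$. Define the nonrandom numbers $L_t=\max|Y_t(z)|$, $M_t=\max|\hat m_t(z)|$, and $\ue_t=\min e_t(z)$, where the extrema range over all treatments and all possible histories. The next two statements are Condition 3 and Theorem 4 of \citet{lz}.

\begin{condition}\label{cond}
We have $\lambda>0$ and, as $T\to\infty$,
\[
\text{(i)}\ \ \lambda^{-1}\|\check V-V\|=\op;
\qquad
\text{(ii)}\ \ (T\lambda)^{-1}\max_t\,(L_t+M_t)^2/\ue_t^2=o(1).
\]
\end{condition}

\begin{theorem}\label{thm:clt}
For any design satisfying Definition \ref{def:unit}:
\begin{enumerate}
\item[(i)] $\hat\tau_C$ has mean $\tau_C$ and covariance matrix $\Sigma/T$;
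\item[(ii)] under Condition \ref{cond}, $\Sigma^{-1/2}\sqrt T(\hat\tau_C-\tau_C)$ converges in distribution to $\mathcal N(0,I_Q)$.
\end{enumerate}
\end{theorem}

\subsection{Variance estimation and confidence sets}

Put $\tY_t=\hY_t-\hM_t$. Let $\hat V$, $\tilde V$, $S$, and $\Omega$ be the sample covariance matrices of $(\hY_t)$, $(\tY_t)$, $(\bY_t)$, and $(\bm A_t)$, respectively. The first two are observable estimators of $V$. The last two describe how much they overestimate it.

\begin{proposition}\label{prop}
Under Definition \ref{def:unit} and Condition \ref{cond}, both
\[
\Sigma^{-1/2}C(\hat V-S)C^\top\Sigma^{-1/2}
\quad\text{and}\quad
\Sigma^{-1/2}C(\tilde V-\Omega)C^\top\Sigma^{-1/2}
\]
converge in probability to $I_Q$.
\end{proposition}

With $\chi^2_{Q,1-\alpha}$ the $1-\alpha$ quantile of the $\chi^2_Q$ distribution, define
\[
\hat{\mathcal S}_\alpha=\left\{\tau:\ T(\hat\tau_C-\tau)^\top(C\hat VC^\top)^{-1}(\hat\tau_C-\tau)\le\chi^2_{Q,1-\alpha}\right\},
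\]
and define $\tilde{\mathcal S}_\alpha$ likewise from $\tilde V$. If the required inverse does not exist, the set may be defined arbitrarily.

\begin{theorem}\label{thm:cs}
Under Definition \ref{def:unit} and Condition \ref{cond}, for every $\alpha\in(0,1)$,
\[
\liminf_{T\to\infty}\pr(\tau_C\in\hat{\mathcal S}_\alpha)\ge1-\alpha,
\qquad
\liminf_{T\to\infty}\pr(\tau_C\in\tilde{\mathcal S}_\alpha)\ge1-\alpha .
\]
\end{theorem}

Theorem 5 of \citet{lz} reaches this conclusion under their additional Condition 4,
\begin{equation}\label{eq:fourth}
(T\lambda)^{-2}\sum_t(L_t+M_t)^4/\ue_t^3=o(1).
\end{equation}
They use \eqref{eq:fourth} to make the error in every entry of the covariance estimators small relative to $\lambda$. For coverage, the error in each direction need only be small relative to the variance in that direction, which is what Proposition \ref{prop} provides. The following example shows that Theorem \ref{thm:cs} is strictly more general.

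\begin{example}
Take $K=3$ and $\hM_t=0$, and let $\bY_t$ cycle through the four vectors $(1,\pm1,\pm1)^\top$. Assign units independently with $e_t(3)=T^{-2/5}$ and $e_t(1)=e_t(2)$. Since $T^{-1}\sum_t\bY_t\bY_t^\top=I_3+O(T^{-1})$, we have $\check V=V=\diag\{e_1(z)^{-1}-1\}_{z\in\mathcal Z}+O(T^{-1})$, so $\lambda\to1$. The quantity in Condition \ref{cond}(ii) is of order $T^{-1/5}$, so Condition \ref{cond} holds. The left side of \eqref{eq:fourth} grows like $T^{1/5}$.
\end{example}

\section{Extension to block adaptive designs}\label{sec:block}

Now let a group of $n_t$ units arrive at time $t$, and put $N=\sum_tn_t$ and $\rho_t=Tn_t/N$. The subscript $tj$ refers to unit $j$ of group $t$. The history $H_t$ contains the data from earlier groups and the covariates of group $t$.

\begin{definition}\label{def:block}
A \emph{block adaptive randomization} draws $(Z_{t1},\ldots,Z_{tn_t})$ from any known joint distribution given $H_t$ whose marginals $e_{tj}(z)=\pr(Z_{tj}=z\mid H_t)$ lie in $(0,1)$.
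\end{definition}

Form $\hY_{tj}$ as in \eqref{eq:aipw}, using $e_{tj}(z)$ and a prediction $\hM_{tj}$ computed from $H_t$. Then set
\begin{equation}\label{eq:block}
(\bY_t,\hM_t,\hY_t)=\frac{\rho_t}{n_t}\sum_{j=1}^{n_t}(\bY_{tj},\hM_{tj},\hY_{tj}),
\qquad
\check V=\frac1T\sum_t\cov(\hY_t\mid H_t).
\end{equation}
Let $L_t$, $M_t$, and $\ue_t$ be the extrema of $|Y_{tj}(z)|$, $|\hat m_{tj}(z)|$, and $e_{tj}(z)$, now taken over $j$ as well. All other quantities are built from \eqref{eq:block} as before. In particular, $\tau_C$ and $\hat\tau_C$ are averages over all $N$ units.

\begin{theorem}\label{thm:block}
Theorems \ref{thm:clt}--\ref{thm:cs} and Proposition \ref{prop} hold for designs satisfying Definition \ref{def:block}, once $L_t+M_t$ is replaced by $\rho_t(L_t+M_t)$ in Condition \ref{cond}(ii).
\end{theorem}

This gives Theorem 6 of \citet{lz} without their Condition 6. We read their block-level $M_t$ as a maximum of absolute values, as it is at the unit level.

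\section{Discussion}

The asymptotic argument uses three properties of the standardized summands: their sum has martingale errors, they are uniformly small, and their conditional covariances add up to nearly the identity. The particular form of the weights plays no further role. This is why one proof serves both covariance estimators and both kinds of design. We have not revisited the auxiliary propositions of \citet{lz}, such as their sufficient conditions for Condition \ref{cond} and their entrywise error bounds under \eqref{eq:fourth}. None of them is used here.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\bf\Large Supplementary Material\end{center}

Section \ref{sec:proofs} proves the two lemmas and the results of Section \ref{sec:aipw}. Section \ref{sec:proofblock} treats block designs.

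\paragraph*{Notation and useful facts.}
Write $\E_t$ and $\cov_t$ for the mean and covariance given $H_t$. Call a sequence $(W_t)$ \emph{adapted} if each $W_t$ is a function of $H_{t+1}$. For adapted vectors, the differences $W_t-\E_tW_t$ have mean zero, and any two of them are uncorrelated, as one sees by conditioning on the history at the later index. Hence
\begin{equation}\label{eq:orth}
\cov\Big\{\sum_t(W_t-\E_tW_t)\Big\}=\sum_t\E\cov_t(W_t),
\qquad
\E\Big\|\sum_t(W_t-\E_tW_t)\Big\|^2\le\sum_t\E\|W_t\|^2 .
\end{equation}
The inequality follows from the identity by taking traces. It also applies to matrices, viewed as vectors.

We use L\'evy's continuity theorem in the following form: if random vectors $U_T\in\mathbb R^Q$ satisfy $\E\exp(\ii u^\top U_T)\to\exp(-\|u\|^2/2)$ for every $u\in\mathbb R^Q$, then $U_T$ converges in distribution to $\mathcal N(0,I_Q)$.

\section{Proofs of the results in Section \ref{sec:aipw}}\label{sec:proofs}

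\subsection{Lemmas}

\begin{lemma}[Characteristic function]\label{lem:cf}
Let $(x_t)$ be real and adapted, with $\E_tx_t=0$ and $|x_t|\le\delta$ for a constant $\delta$. Put $v=\sum_t\E_tx_t^2$ and $\sigma^2=\E v$. Then
\[
\Big|\E\exp\Big(\ii\sum_tx_t\Big)-e^{-\sigma^2/2}\Big|
\le\Big(\frac\delta6+\frac{\delta^2}8\Big)\sigma^2+\E(\sigma^2-v)_+ .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:cf}]
Let $q_t=\E_tx_t^2$. For $t=0,\ldots,T$, define
\[
s_t=x_1+\cdots+x_t,\qquad r_t=(\sigma^2-q_1-\cdots-q_t)_+,\qquad F_t=\exp(\ii s_t-r_t/2).
\]
For $t\ge1$, both $r_t$ and $d_t=r_{t-1}-r_t$ are functions of $H_t$, and $0\le d_t\le q_t\le\delta^2$. Therefore
\[
\E_t(F_t-F_{t-1})=\exp(\ii s_{t-1}-r_t/2)\,\big(\E_te^{\ii x_t}-e^{-d_t/2}\big).
\]
The first factor has modulus at most one. For the second, Taylor's theorem gives
\[
\big|\E_te^{\ii x_t}-(1-q_t/2)\big|\le\frac{\E_t|x_t|^3}6\le\frac{\delta q_t}6,
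\qquad
\big|e^{-d_t/2}-(1-d_t/2)\big|\le\frac{d_t^2}8\le\frac{\delta^2q_t}8 .
\]
Thus $|\E(F_t-F_{t-1})|\le(\delta/6+\delta^2/8)\,\E q_t+\E(q_t-d_t)/2$. Sum over $t$, using $\sum_t\E q_t=\sigma^2$ and $\sum_td_t=\sigma^2-r_T$, to get
\[
|\E F_T-F_0|\le(\delta/6+\delta^2/8)\,\sigma^2+\E r_T/2 .
\]
The lemma follows because $F_0=e^{-\sigma^2/2}$, $|e^{\ii s_T}-F_T|\le r_T/2$, and $r_T=(\sigma^2-v)_+$.
\end{proof}

\begin{lemma}[Sum of squares]\label{lem:ss}
Let $(y_t)$ be adapted vectors with $\|y_t\|\le\epsilon$ for a constant $\epsilon$. Put $a_t=\E_ty_t$ and $G=\sum_t\cov_t(y_t)$. Then
\[
\E\|\ssq(y)-\ssq(a)-G\|\le4\epsilon\,(\tr\E G)^{1/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:ss}]
The matrix $W_t=y_ty_t^\top-a_ta_t^\top$ has $\E_tW_t=\cov_t(y_t)$, so
\begin{equation}\label{eq:split}
\ssq(y)-\ssq(a)-G=\sum_t(W_t-\E_tW_t)-T(\bar y\bar y^\top-\bar a\bar a^\top).
\end{equation}
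Each of $y_t,a_t,\bar y,\bar a$ has norm at most $\epsilon$. The identity $yy^\top-aa^\top=y(y-a)^\top+(y-a)a^\top$ therefore yields
\[
\|W_t\|\le2\epsilon\|y_t-a_t\|,
\qquad
T\|\bar y\bar y^\top-\bar a\bar a^\top\|\le2\epsilon\Big\|\sum_t(y_t-a_t)\Big\| .
\]
By \eqref{eq:orth}, $\E\|\sum_t(y_t-a_t)\|^2=\sum_t\E\|y_t-a_t\|^2=\tr\E G$. Applying \eqref{eq:orth} also to $(W_t)$, we find that each of the two terms on the right of \eqref{eq:split} has mean squared norm at most $4\epsilon^2\tr\E G$. Each thus has mean norm at most $2\epsilon(\tr\E G)^{1/2}$.
\end{proof}

\subsection{Proof of the finite-sample result}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}(i)]
The coordinates of $\tY_t$ are $\tilde Y_t(z)=1(Z_t=z)A_t(z)/e_t(z)$, and at most one of them is nonzero. Hence $\E_t\tY_t=\bm A_t$ and $\E_t(\tY_t\tY_t^\top)=\diag\{A_t(z)^2/e_t(z)\}_{z\in\mathcal Z}$. Since $\hY_t=\tY_t+\hM_t$ and $\hM_t$ is a function of $H_t$,
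\begin{equation}\label{eq:moments}
\E_t\hY_t=\bY_t,\qquad\sum_t\cov_t(\hY_t)=T\check V .
\end{equation}
So $\hat\tau_C-\tau_C=T^{-1}C\sum_t(\hY_t-\E_t\hY_t)$ has mean zero and, by \eqref{eq:orth}, covariance $\Sigma/T$.
\end{proof}

\subsection{Proofs of the asymptotic results}

\paragraph*{Standardization.}
By \eqref{eq:aipw}, $\hat Y_t(z)$ and $\tilde Y_t(z)$ are linear combinations of $Y_t(z)$ and $\hat m_t(z)$ with coefficients of absolute value at most $1/\ue_t$. Thus
\begin{equation}\label{eq:bound}
\max\big(\|\hY_t\|,\|\tY_t\|\big)\le\sqrt K\,(L_t+M_t)/\ue_t .
\end{equation}
Assume Condition \ref{cond}. Then $\Sigma$ is positive definite, and we may put $B=(T\Sigma)^{-1/2}C$. From $T^{-1}I_Q=BVB^\top\succeq\lambda BB^\top$ we get $\|B\|_{\rm op}^2\le(T\lambda)^{-1}$.

Let $y_t$ be either $B\hY_t$ for all $t$, or $B\tY_t$ for all $t$. By \eqref{eq:moments}, $a_t=\E_ty_t$ equals $B\bY_t$ or $B\bm A_t$, respectively. Both choices have the same differences $y_t-a_t$, and hence the same
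\[
U=\sum_t(y_t-a_t)=\Sigma^{-1/2}\sqrt T(\hat\tau_C-\tau_C),
\qquad
G=\sum_t\cov_t(y_t)=TB\check VB^\top .
\]
Set $\epsilon=\{K/(T\lambda)\}^{1/2}\max_t(L_t+M_t)/\ue_t$. The bound on $B$, together with \eqref{eq:bound} and Condition \ref{cond}, gives
\begin{equation}\label{eq:key}
\max_t\|y_t\|\le\epsilon\to0,\qquad\E G=I_Q,\qquad\|G-I_Q\|\le\lambda^{-1}\|\check V-V\|=\op .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}(ii)]
Fix $u\in\mathbb R^Q$ and apply Lemma \ref{lem:cf} to $x_t=u^\top(y_t-a_t)$. By \eqref{eq:key}, we may take $\delta=2\epsilon\|u\|\to0$, while $\sigma^2=\|u\|^2$ and $v=u^\top Gu=\sigma^2+\op$. The variable $(\sigma^2-v)_+$ lies in $[0,\|u\|^2]$ and tends to zero in probability, so its mean tends to zero. Hence $\E\exp(\ii u^\top U)\to\exp(-\|u\|^2/2)$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
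By Lemma \ref{lem:ss} and \eqref{eq:key}, $\E\|\ssq(y)-\ssq(a)-G\|\le4\epsilon\sqrt Q\to0$, and so $\ssq(y)-\ssq(a)=I_Q+\op$. The two matrices in the proposition equal $\frac T{T-1}\{\ssq(y)-\ssq(a)\}$ for the two choices of $y_t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cs}]
Put $\hat G=\Sigma^{-1/2}C\hat VC^\top\Sigma^{-1/2}$ and fix $\eta\in(0,1)$. Since $S\succeq0$, Proposition \ref{prop} shows that $\hat G\succeq(1-\eta)I_Q$ with probability tending to one. On that event $C\hat VC^\top$ is invertible, and
\[
T(\hat\tau_C-\tau_C)^\top(C\hat VC^\top)^{-1}(\hat\tau_C-\tau_C)=U^\top\hat G^{-1}U\le\|U\|^2/(1-\eta).
\]
Theorem \ref{thm:clt}(ii) then gives
\[
\liminf_{T\to\infty}\pr(\tau_C\in\hat{\mathcal S}_\alpha)\ge\pr\big\{\chi^2_Q\le(1-\eta)\chi^2_{Q,1-\alpha}\big\},
\]
and the right side tends to $1-\alpha$ as $\eta\downarrow0$. Since $\Omega\succeq0$ for every assignment, the same lines apply with $(\tilde V,\Omega)$ in place of $(\hat V,S)$.
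\end{proof}

\section{Proof of the result in Section \ref{sec:block}}\label{sec:proofblock}

\begin{proof}[\bf Proof of Theorem \ref{thm:block}]
In a block design, $(\hY_t)$ is still adapted and $\hM_t$ is still a function of $H_t$. Beyond this, Section \ref{sec:proofs} used the design only through \eqref{eq:moments} and \eqref{eq:bound}. Each unit satisfies $\E_t\hY_{tj}=\bY_{tj}$, because this involves only its marginal assignment probabilities. The definitions in \eqref{eq:block} then give \eqref{eq:moments}. Each unit also satisfies \eqref{eq:bound}, so by the triangle inequality the group-level vectors satisfy \eqref{eq:bound} with $\rho_t(L_t+M_t)$ in place of $L_t+M_t$. With the same replacement in $\epsilon$, all the proofs apply unchanged.
\end{proof}

\end{document}
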